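\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\sr}{\mathbb{R}}
\newcommand{\Ep}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Qp}{\mathsf{Q}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\mL}{\underline{m}}
\newcommand{\mU}{\overline{m}}
\newcommand{\vL}{\underline{v}}
\newcommand{\vU}{\overline{v}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

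\title{Singular Control with Smooth Ambiguity:\\ A Direct Proof of a Corrected Viscosity Characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Archankul and Thijssen (2025) state that the value function of their inventory problem with smooth ambiguity is the unique continuous viscosity solution of a variational inequality with a quadratic gradient term. We give a direct proof that needs no backward stochastic differential equation, dynamic programming principle, convexity or optimal policy. Existence comes from one application of It\^o's formula and a finite covering. Uniqueness comes from a perturbation of the reciprocal of a supersolution. The proof covers all Lipschitz coefficients when the ambiguity parameter is negative, and Lipschitz coefficients with bounded volatility when it is positive. Uniqueness is among solutions that are bounded below, and the terminal value allows for a last adjustment of the stock. We show that the original statement is false if any one of these three qualifications is dropped.

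\medskip
\noindent\emph{Keywords:} Inventory Model, Singular Control, Smooth Ambiguity, Viscosity Solution, Comparison Principle
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we revisit the inventory problem of \citet{AT25}. A decision-maker (DM) pays a holding cost and may raise or lower the stock at proportional costs. The trend of the stock is unknown and is estimated by a Kalman--Bucy filter. The DM does not fully trust the estimate, and a parameter $\gamma\neq0$ measures the attitude to this ambiguity. The main result of that paper, its Theorem~2, characterises the value function as the unique continuous viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. Our aim is a simple and complete proof.

Singular control of a Brownian inventory is classical; see \citet{HT83} and \citet{Ka83}. \citet{FFR23} allow for an unknown trend. Smooth ambiguity is due to \citet{KMM05}, and the continuous-time form used here to \citet{HS11}. Related models are developed in \citet{Ar26}. Singular control with a cost given by a backward stochastic differential equation (BSDE) is studied by \citet{Wa04} and \citet{Zh18}. The latter obtains uniqueness among bounded solutions for Lipschitz drivers, whereas here the driver is quadratic and the value function is typically unbounded.

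\citet{AT25} pass through existence and comparison theorems for quadratic BSDEs, an exponential martingale estimate, a dynamic programming principle and the convexity of the value function. They also take for granted that the value function is continuous and that an optimal policy exists, and they assume that policies are inactive in the continuation region. For uniqueness they invoke \citet{Ko00} on that region, which itself depends on the solution.

None of these ingredients is needed. We work with the penalised expected cost itself and use two observations. First, the best \emph{constant} bounds on the cost that hold for all random initial conditions near a point are semicontinuous functions of that point. Completing a square in It\^o's formula shows that they are a subsolution and a supersolution. Second, after a large shift, a supersolution can be made strict, and infinite outside a compact set, essentially by subtracting a small function of time from its reciprocal. This single perturbation handles the gradient constraints, the quadratic term and the unbounded domain. Apart from standard stochastic calculus, the only result we quote is the Crandall--Ishii lemma.

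The first observation is a variant of the stochastic Perron method of \citet{BS13}, extended to games by \citet{Si14} and to singular control by \citet{BZ15}. From this work we take the random initial conditions, the squeezing of the value between two semisolutions, and the splitting of a jump at the boundary of a neighbourhood. Constant local bounds remove the families of stochastic semisolutions, their lattice property and the approximation of their envelopes. Our covering argument is in the spirit of \citet{BT11}. Passing to a strict semisolution is a standard idea \citep{IL90}; our contribution there is the choice of perturbation.

The original statement needs three corrections. The terminal cost must respect the gradient constraints, or else be replaced by its envelope. Uniqueness needs a condition at infinity, and we ask only for a lower bound. Finally, for $\gamma>0$ the statement fails for some Lipschitz volatilities, so for that sign we assume that the volatility is bounded. This includes the arithmetic Brownian motion to which the theorem is applied. For $\gamma<0$ every Lipschitz volatility is allowed.\footnote{We treat both signs because \citet{AT25} assume $\gamma<0$ in their Section~3, while their supremum over priors and their computations correspond to $\gamma>0$. For a cost, aversion is the case $\gamma>0$.}

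The paper proceeds as follows. Section~\ref{sec:model} sets out the model. Section~\ref{sec:vf} defines the value function and reconciles it with the BSDE formulation. Section~\ref{sec:local} introduces the local bounds, and Section~\ref{sec:visc} proves the main theorem. Section~\ref{sec:examples} justifies the three corrections, and Section~\ref{sec:conclusion} concludes.

\section{Model formulation}\label{sec:model}

Let $T\in(0,\infty)$. Let $B$, the innovation process, be a Brownian motion under $\Pp$ with augmented filtration $(\cG_r)_{r\le T}$. We write $\Ep^{\Qp}_\tau$ for conditional expectation given $\cG_\tau$ under a measure $\Qp$. The coefficients $\alpha:\sr\to\sr$ and $\sigma:\sr\to[0,\infty)$ are Lipschitz, and $I\triangleq[\mL,\mU]$, with $\mL<\mU$, is the DM's confidence interval. A point $p=(t,x,m,s)$ of
\[
E\triangleq[0,T]\times\sr\times I\times(0,\infty)
\]
records the time, the stock, the belief and the belief variance. Neighbourhoods and local extrema are relative to $E$.

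An \emph{initial condition} is a random point $\pi=(\tau,x,m,s)$ with values in a compact subset of $E$, where $\tau$ is a stopping time and $\pi$ is $\cG_\tau$-measurable. A \emph{policy} is a pair $A=(A^-,A^+)$ of finite, adapted, right-continuous, non-decreasing processes on $[\tau,T]$ with $A_{\tau-}=0$. The state $R_r\triangleq(r,X_r,M_r,S_r)$ starts from $R_{\tau-}=\pi$ and solves
\begin{equation}\label{eq:state}
\begin{aligned}
\rd X_r&=\big(\alpha(X_r)-\sigma(X_r)M_r\big)\rd r+\sigma(X_r)\rd B_r+\rd A^-_r-\rd A^+_r,\\
\rd M_r&=S_r\rd B_r+\rd D_r,\qquad \rd S_r=-S_r^2\rd r,
\end{aligned}
\end{equation}
where the continuous process $D$ reflects $M$ at the endpoints of $I$. This system has a unique strong solution, as does the system in which $X$ is reflected in an interval \citep{LS84}.

A policy is \emph{feasible}, written $A\in\cD(\pi)$, if $|X|$ is bounded by a constant. Other conventions are discussed in Remark~\ref{rem:class}. If $A\in\cD(\pi)$ and $\theta\in[\tau,T]$ is a stopping time, then $R_{\theta-}$ is an initial condition, and the \emph{remainder} $A^\theta\triangleq A-A_{\theta-}$ belongs to $\cD(R_{\theta-})$.

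\section{Optimisation problem under ambiguity}\label{sec:vf}

The holding cost $f\ge0$ is continuous and need not be convex. The terminal cost $\xi\ge0$ is bounded and Borel. The discount rate $\rho$ and the unit costs $\ell,u$ are positive. Put
\[
C\triangleq\ell A^-+uA^+,\qquad c(h)\triangleq\max\{\ell h,-uh\},\qquad L\triangleq\max\{\ell,u\},\qquad
\hat\xi(x)\triangleq\inf_{y\in\sr}\{\xi(y)+c(y-x)\}.
\]
Thus $c(h)$ is the cost of moving the stock by $h$, and $\Delta C\ge c(\Delta X)$. Since $c$ is subadditive, $\hat\xi(x)\le\hat\xi(y)+c(y-x)$ for all $x,y$. We have $\hat\xi=\xi$ exactly when the difference quotients of $\xi$ lie in $[-\ell,u]$.

Let $\cP$ be the set of probability measures $\Qp\sim\Pp$ whose Girsanov kernel $\eta$ satisfies $\Ep^{\Qp}\int_0^T\eta_r^2\rd r<\infty$. Under $\Qp$, the process $B^{\Qp}\triangleq B-\int\eta\,\rd r$ is a Brownian motion. Translating the Gaussian posterior by $\eta_r$ has relative entropy $\eta_r^2/(2S_r)$, which the DM weights by $1/\gamma$. With $k_r\triangleq\gamma S_r$, the penalised cost is
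\begin{equation}\label{eq:cost}
J(\pi,A,\Qp)\triangleq\Ep^{\Qp}_\tau\left[\int_{[\tau,T]}e^{-\rho(r-\tau)}\Big(f(X_r)\rd r+\rd C_r-\frac{\eta_r^2}{2k_r}\rd r\Big)+e^{-\rho(T-\tau)}\xi(X_T)\right]\in(-\infty,\infty].
\end{equation}
The cost of a policy and the \emph{value function} are
\begin{equation}\label{eq:value}
J(\pi,A)\triangleq\begin{cases}\esssup_{\Qp\in\cP}J(\pi,A,\Qp)&\text{if }\gamma>0,\\ \essinf_{\Qp\in\cP}J(\pi,A,\Qp)&\text{if }\gamma<0,\end{cases}
\qquad V(\pi)\triangleq\essinf_{A\in\cD(\pi)}J(\pi,A).
\end{equation}

\citet[Theorem~1]{AT25} identify the cost with the solution of a BSDE. The next result confirms that \eqref{eq:value} is the same cost. \emph{It is not used in the proof of the main theorem.} Such representations go back to \citet{Sk03}, and a logarithmic recursion like the one below appears in \citet{BMS07}.

\begin{theorem}\label{thm:bsde}
Let $A\in\cD(\pi)$. Suppose that for each $\lambda>0$ there is a constant $c_\lambda$ with
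\begin{equation}\label{eq:moments}
\Ep^{\Pp}_\theta\big[e^{\lambda(C_T-C_{\theta-})}\big]\le c_\lambda\quad\text{for all stopping times }\theta\in[\tau,T].
\end{equation}
Then the equation
\begin{equation}\label{eq:bsde}
-\rd Y_r=\Big(f(X_r)-\rho Y_r+\frac{k_r}{2}Z_r^2\Big)\rd r+\rd C_r-Z_r\rd B_r,\qquad Y_T=\xi(X_T),
\end{equation}
has a unique solution with $Y$ bounded and $\Ep^{\Pp}\int_\tau^TZ_r^2\rd r<\infty$. Moreover, $J(\pi,A)=Y_{\tau-}\triangleq Y_\tau+\Delta C_\tau$, and the extremum over $\cP$ is attained at $\eta=\gamma SZ$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bsde}]
For a bounded, adapted, c\`adl\`ag process $Y$, define
\[
H_r\triangleq\int_{[\tau,r]}k_t\Big(\rd C_t+\big(f(X_t)-(\rho-S_t)Y_t\big)\rd t\Big),\qquad
U_r\triangleq\Ep^{\Pp}_r\big[e^{H_T+k_T\xi(X_T)}\big],\qquad
\Gamma Y\triangleq\frac{\log U-H}{k}.
\]
By \eqref{eq:moments} and Jensen's inequality, $\Gamma Y$ is bounded. Let $a>0$ be a bound for $|\rho-S|$. The map $\log\Ep^{\Pp}_r\exp(\cdot)$ is $1$-Lipschitz in $L^\infty$, and $|k|$ decreases. Hence $\Gamma$ contracts the norm $\|\sup_re^{-2a(T-r)}|Y_r|\|_\infty$ by the factor $1/2$, and it has a unique fixed point.

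Since $\rd k=-kS\rd r$, the dynamics in \eqref{eq:bsde} say that $\rd e^{kY+H}=kZe^{kY+H}\rd B$. For bounded $Y$ we have $|kY+H|\le\lambda(1+C_T)$ for some $\lambda$, so this local martingale is a martingale. Every bounded solution is therefore the fixed point. Conversely, the fixed point solves \eqref{eq:bsde}, with $Z$ determined by the martingale representation $\rd U=kZU\rd B$.

Let $\Qp^*$ have density $U_T/U_\tau$, so that its kernel is $kZ$. The drift of $\log U$ is $-k^2Z^2/2$ under $\Pp$ and $k^2Z^2/2$ under $\Qp^*$. By \eqref{eq:moments}, $\sup|\log U|$ is integrable under both measures. By localisation, so is $\int Z^2\rd r$, and thus $\Qp^*\in\cP$. Finally, for $\Qp\in\cP$, It\^o's formula for $e^{-\rho(r-\tau)}Y_r$ gives
\[
J(\pi,A,\Qp)=Y_{\tau-}-\Ep^{\Qp}_\tau\int_\tau^Te^{-\rho(r-\tau)}\frac{(\eta_r-k_rZ_r)^2}{2k_r}\rd r .
\]
Here we localise, and then use bounded convergence for $Y$ and monotone convergence for each integral. The remaining claims follow.
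\end{proof}

\section{Local bounds on the cost function}\label{sec:local}

A \emph{test function} is a function $\phi$ that is $C^1$ in $t$ and $C^2$ in $(x,m,s)$. We write
\begin{align*}
\cL\phi&\triangleq\phi_t+(\alpha-m\sigma)\phi_x-s^2\phi_s+\tfrac12\big(\sigma^2\phi_{xx}+2s\sigma\phi_{xm}+s^2\phi_{mm}\big),\\
\cZ\phi&\triangleq\sigma\phi_x+s\phi_m,\qquad
\LL\phi\triangleq\cL\phi-\rho\phi+f+\frac{\gamma s}{2}(\cZ\phi)^2 .
\end{align*}
Along a controlled path, the net effect of interventions and reflection is the measure
\[
\rd\Lambda\triangleq(\ell+\phi_x)\rd A^{-,c}+(u-\phi_x)\rd A^{+,c}+\phi_m\rd D+\big(\Delta\phi(R)+\Delta C\big),
\]
where $A^{\pm,c}$ are the continuous parts and the last term gives the atoms. An atom is non-negative if $-\ell\le\phi_x\le u$ on the segment covered by the jump.

The following notation treats both signs of $\gamma$ at once. Let the event $G$ and the random variable $a$ be $\cG_\tau$-measurable.
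\begin{itemize}
\item $(\pi,A)\preceq a$ on $G$ means that $J(\pi,A,\Qp)\le a$ a.s.\ on $G$, for every $\Qp\in\cP$ if $\gamma>0$, and for some $\Qp$ with bounded kernel if $\gamma<0$.
\item $(\pi,A)\succeq a$ on $G$ means that $J(\pi,A,\Qp)\ge a$ a.s.\ on $G$, for some $\Qp$ with bounded kernel if $\gamma>0$, and for every $\Qp\in\cP$ if $\gamma<0$.
\end{itemize}
These imply $J(\pi,A)\le a$ and $J(\pi,A)\ge a$ on $G$, respectively. We always have $(\pi,A)\succeq\Delta C_\tau\ge0$, taking $\Qp=\Pp$ if $\gamma>0$. By Bayes' formula and pathwise uniqueness, the value of $J(\pi,A,\Qp)$ on $G$ depends only on the restrictions of $A$ and $\eta$ to $G$ and to times in $[\tau,T]$. Finitely many feasible policies, or bounded kernels, can therefore be pasted together.

\begin{lemma}[Local Verification]\label{lem:ito}
Let $A\in\cD(\pi)$, $G\in\cG_\tau$ and $\delta\ge0$. Let $\phi$ be a test function and $\theta\in[\tau,T]$ a stopping time. The following hold, with hypotheses and conclusions read on $G$.
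\begin{enumerate}
\item[(i)] If $\LL\phi(R)\ge0$ and $\rd\Lambda\ge0$ on $[\tau,\theta)$, and $(R_{\theta-},A^\theta)\succeq\phi(R_{\theta-})+\delta$, then $(\pi,A)\succeq\phi(\pi)+\delta e^{-\rho T}$.
\item[(ii)] If $\LL\phi(R)\le0$ and $\rd\Lambda\le0$ on $[\tau,\theta)$, and $(R_{\theta-},A^\theta)\preceq\phi(R_{\theta-})-\delta$, then $(\pi,A)\preceq\phi(\pi)-\delta e^{-\rho T}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
The process $z\triangleq\cZ\phi(R)$ is bounded, so its integral against $B^{\Qp}$ is a $\Qp$-martingale. Apply It\^o's formula to $e^{-\rho(r-\tau)}\phi(R_r)$ on $[\tau,\theta)$, and use $\eta z-\eta^2/(2k)=kz^2/2-(\eta-kz)^2/(2k)$. By the tower property,
\begin{align*}
J(\pi,A,\Qp)-\phi(\pi)=\Ep^{\Qp}_\tau\bigg[&\int_{[\tau,\theta)}e^{-\rho(r-\tau)}\Big(\LL\phi(R_r)\rd r+\rd\Lambda_r-\frac{(\eta_r-k_rz_r)^2}{2k_r}\rd r\Big)\\
&+e^{-\rho(\theta-\tau)}\Big(J(R_{\theta-},A^\theta,\Qp)-\phi(R_{\theta-})\Big)\bigg].
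\end{align*}
If the claim concerns every $\Qp$, the term with the square has the required sign. If it concerns some $\Qp$, take $\eta=kz$ on $[\tau,\theta)$, followed by the bounded kernel given by the hypothesis. The square then vanishes.
\end{proof}

\begin{definition}\label{def:bounds}
Let $U\subset E$ be open. A number $a$ is a \emph{ceiling} on $U$ if every initial condition $\pi$ admits some $A\in\cD(\pi)$ with $(\pi,A)\preceq a$ on $\{\pi\in U\}$. It is a \emph{floor} on $U$ if $(\pi,A)\succeq a$ on $\{\pi\in U\}$ for every $\pi$ and every $A\in\cD(\pi)$. Set
\[
\vU(p)\triangleq\inf\{a: a\text{ is a ceiling on some }U\ni p\},\qquad
\vL(p)\triangleq\sup\{a: a\text{ is a floor on some }U\ni p\}.
\]
\end{definition}

By construction, $\vU$ is upper semicontinuous and $\vL$ is lower semicontinuous. Taking $\pi=p$ gives
\begin{equation}\label{eq:sandwich}
0\le\vL(p)\le V(p)\le\vU(p).
\end{equation}
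Adding an initial jump of size $h$ to a policy gives
\begin{equation}\label{eq:jump}
\vU(t,x,m,s)\le\vU(t,x+h,m,s)+c(h).
\end{equation}
If the property defining a ceiling holds with $\phi(\pi)$ in place of $a$, for a continuous $\phi$, then shrinking $U$ shows that $\vU\le\phi$ on $U$. The analogous statement holds for floors. The next lemma is a converse.

\begin{lemma}[Covering]\label{lem:cover}
Let $F\subset E$ be compact and non-empty, $\phi$ continuous and $\pi$ an initial condition.
\begin{enumerate}
\item[(i)] If $\vL>\phi$ on $F$, then $(\pi,A)\succeq\phi(\pi)$ on $\{\pi\in F\}$ for every $A\in\cD(\pi)$.
\item[(ii)] If $\vU<\phi$ on $F$, then $(\pi,A)\preceq\phi(\pi)$ on $\{\pi\in F\}$ for some $A\in\cD(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For (ii), cover $F$ by finitely many open sets $U_i$ with ceilings $a_i$ such that $a_i<\phi$ on $U_i$. On the event that $i$ is the first index with $\pi\in U_i$, use the policy supplied by $a_i$, together with its kernel if $\gamma<0$. Elsewhere, use those supplied by $a_1$. For (i), use floors $a_i>\phi$, and paste the kernels if $\gamma>0$.
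\end{proof}

\section{Viscosity solution of the value function}\label{sec:visc}

The HJB equation of \citet{AT25}, with terminal value $\hat\xi$, is
\begin{equation}\label{eq:hjb}
\mathcal Hv\triangleq\min\{\LL v,\ \ell+v_x,\ u-v_x\}=0,\qquad v_m=0\ \text{ for }m\in\partial I,\qquad v(T,x,m,s)=\hat\xi(x).
\end{equation}
Let $\nu(\mL)\triangleq1$ and $\nu(\mU)\triangleq-1$. We say that $\phi$ \emph{touches} $w$ from above (below) at $p$ if $w-\phi$ has a local maximum (minimum) equal to zero at $p$.

\begin{definition}[Viscosity Solution]\label{def:visc}
Let $w:E\to\sr$.
\begin{enumerate}
\item[1.)] $w$ is a \emph{subsolution} if it is upper semicontinuous, $w(T,\cdot)\le\hat\xi$, and whenever a test function $\phi$ touches it from above at $p$ with $t<T$, either $\mathcal H\phi(p)\ge0$, or $m\in\partial I$ and $\nu\phi_m(p)\ge0$.
\item[2.)] $w$ is a \emph{supersolution} if it is lower semicontinuous, $w(T,\cdot)\ge\hat\xi$, and whenever a test function $\phi$ touches it from below at $p$ with $t<T$, either $\mathcal H\phi(p)\le0$, or $m\in\partial I$ and $\nu\phi_m(p)\le0$.
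\item[3.)] $w$ is a \emph{viscosity solution} if it is both. It is then continuous.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\gamma<0$, or that $\gamma>0$ and $\sigma$ is bounded. Then there is a continuous function $v:E\to[0,\infty)$ such that $V(\pi)=v(\pi)$ a.s.\ for every initial condition $\pi$. It is the unique viscosity solution of \eqref{eq:hjb} that is bounded below.
\end{theorem}

We treat uniqueness first. The \emph{jet} of $\phi$ at $p$ is $(p,\phi(p),D\phi(p),D^2\phi(p))$. We use the following form of \citet[Theorem~3.2]{CIL92}, which applies because $E$ is locally compact.

\begin{lemma}[Crandall--Ishii]\label{lem:ci}
Let $w_1$ and $-w$ be real-valued and upper semicontinuous on $E$, and let $\Pi$ be $C^2$. Suppose that $w_1(p)-w(p')-\Pi(p,p')$ has a local maximum at $(p,p')$. For each $\epsilon>0$ there are quadratic polynomials $\phi_1,\phi_2$ with $\phi_1(p)=w_1(p)$, $\phi_2(p')=w(p')$ and
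\[
D\phi_1(p)=D_p\Pi,\qquad D\phi_2(p')=-D_{p'}\Pi,\qquad
\begin{pmatrix}D^2\phi_1&0\\0&-D^2\phi_2\end{pmatrix}\le D^2\Pi+\epsilon\,\mathrm{Id}.
\]
The jet of $\phi_1$ at $p$ is a limit of jets of $C^2$ functions at points where they touch $w_1$ from above. The same holds for $\phi_2$ at $p'$, with functions touching $w$ from below.
\end{lemma}

The alternatives in Definition~\ref{def:visc} are closed conditions on jets, so they pass to such limits at times before $T$.

\begin{proposition}[Comparison]\label{prop:comp}
Suppose that $\gamma<0$, or that $\gamma>0$ and $\sigma$ is bounded. If $w_1$ is a subsolution and $w_2$ is a supersolution that is bounded below, then $w_1\le w_2$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Suppose that $w_1(p_0)>w_2(p_0)$, and write $k=\gamma s$.

\smallskip
\textbf{Constants:} Choose $n$ so that $p_0\in O\triangleq\{p\in E:s<n,\ 1/s<n+t\}$. On $O$, put
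\[
\psi\triangleq\log(1+x^2)+\frac1{n-s}+\frac1{n+t-1/s},\qquad \zeta\triangleq\cZ\psi=\frac{2x\sigma(x)}{1+x^2},
\]
and let $\psi\triangleq\infty$ elsewhere. Then $\psi\ge0$ has compact sublevel sets, $\psi_m=0$ and $|\psi_x|\le1$. The operator $\cL$ maps the three terms of $\psi$ to a bounded function, a negative function and zero, respectively. Hence $\kappa\triangleq\sup_O\{\cL\psi+(k^2+|k|)\zeta^2\}$ is finite.

If $\gamma>0$, set $K\triangleq L\sup\sigma$ and $z_0\triangleq K+n(KT+1)$. If $\gamma<0$, set $z_0\triangleq\infty$. Choose $b>1/\min\{\ell,u\}$ so large that, on $O$,
\begin{equation}\label{eq:b}
g^2-\Big(2+\frac k2(1+q)g\Big)h^2-\kappa\ge1\qquad\text{for all real }g\ge b,\ q\in(0,1],\ |h|\le z_0 .
\end{equation}
For $\gamma>0$ this is possible because $g^2$ dominates. For $\gamma<0$ it is possible because $k\le\gamma/(n+T)$ makes the bracket negative for large $g$. Adding a multiple of $e^{\rho t}$ to both $w_1$ and $w_2$ only adds a constant to the terminal value. We may therefore assume that $w_2\ge b$.

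\smallskip
\textbf{Perturbation:} For $\beta_0\in(0,1)$, define
\[
\beta\triangleq\beta_0e^{-(\rho+1)t},\qquad g\triangleq w_2+\beta\psi,\qquad
w\triangleq\Big(\frac1g-\beta\Big)^{-1}\ \text{ if }\beta g<1,\qquad w\triangleq\infty\ \text{ otherwise}.
\]
Then $w\ge w_2$ is lower semicontinuous, and it is infinite outside the compact set $\cK\triangleq\{\psi\le\beta(T)^{-2}\}$. Fix $\beta_0$ so small that $w_1(p_0)>w(p_0)$. If $\phi$ touches $w$ from below at a point, then
\[
\hat\phi\triangleq\frac{\phi}{1+\beta\phi}-\beta\psi
\]
touches $w_2$ from below there. The jet of $\hat\phi$ depends continuously on that of $\phi$.

Consider any test function $\phi$ and any point at which $\phi=w$, $-\ell\le\phi_x\le u$ and $|\cZ\phi|\le z_0$. With $q\triangleq1/(1+\beta\phi)\in(0,1)$, we claim that at this point
\begin{equation}\label{eq:strict}
\hat\phi_m=q^2\phi_m,\qquad -\ell<\hat\phi_x<u,\qquad \LL\hat\phi\ge q^2\LL\phi+\beta .
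\end{equation}
Indeed, $g=q\phi$ and $1-q=\beta g$. At $y=\phi$, the map $\Phi(t,y)=y/(1+\beta y)$ has $\Phi_y=q^2$, $\Phi_{yy}=-2\beta q^3$ and $\Phi_t=(\rho+1)\beta g^2$. This gives the first claim. The second follows from $\hat\phi_x=q^2\phi_x-\beta\psi_x$ and $(1-q^2)\min\{\ell,u\}\ge\beta b\min\{\ell,u\}>\beta$. For the third, put $h\triangleq q\cZ\phi$. The chain rule gives
\[
\LL\hat\phi-q^2\LL\phi=(1-q^2)f+\beta\Big[g^2-qh^2-\frac k2(1+q)gh^2-k\zeta qh+\frac k2\beta\zeta^2+(2\rho+1)\psi-\cL\psi\Big].
\]
Since $f,\psi\ge0$ and $|k\zeta qh|\le h^2+k^2\zeta^2$, the right-hand side is at least $\beta$ by \eqref{eq:b}.

\smallskip
\textbf{Doubling of variables:} If $\gamma<0$, we now set $K\triangleq L\max_{\cK}\sigma$. Let $m_c$ be the midpoint of $I$. For $j\ge1$ and $0<\delta\le1/(\mU-\mL)$, define
\[
\Pi(p,p')\triangleq\frac j2\big|(t,x,s)-(t',x',s')\big|^2+K(T-t)\sqrt{(m-m')^2+\delta^2}+\delta(m-m_c)^2+\delta(m'-m_c)^2 .
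\]
Let $(p,p')$ maximise $w_1(p)-w(p')-\Pi(p,p')$ over $\{\psi\le\beta(T)^{-2}+1\}^2$. For small $\delta$, evaluation at $(p_0,p_0)$ shows that the maximum exceeds some $\epsilon_0>0$ independent of $j$. Hence $p'\in\cK$ and $w_1(p)-w(p')>\epsilon_0$, and $(t,x,s)-(t',x',s')\to0$ as $j\to\infty$. Since $\psi$ does not depend on $m$, for large $j$ this is a local maximum on $E\times E$. Also $t,t'<T$ for large $j$. Otherwise a subsequence would give $w_1(T,x,m,s)-w_2(T,x,m',s)\ge\epsilon_0$ in the limit, contrary to the terminal conditions.

Apply Lemma~\ref{lem:ci} with $\epsilon=1/j$. To make $w$ finite we truncate it at a high level, which affects neither the maximum nor the jets concerned. If $m\in\partial I$, then $\nu(m)(m-m')\le0$ and $\nu(m)(m-m_c)<0$, so $\nu\,\partial_m\phi_1(p)<0$. Likewise, $\nu\,\partial_m\phi_2(p')>0$ if $m'\in\partial I$. The subsolution property therefore gives
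\[
\LL\phi_1(p)\ge0,\qquad \partial_x\phi_2(p')=\partial_x\phi_1(p)=j(x-x')\in[-\ell,u].
\]
Both $m$-derivatives are bounded by $KT+1$, so $|\cZ\phi_2(p')|\le z_0$ and \eqref{eq:strict} applies to $\phi_2$ at $p'$. By its first two claims, the supersolution property of $w_2$ can hold only through $\LL\hat\phi_2(p')\le0$. By its third claim, $\LL\phi_2(p')\le-\beta(T)$. Thus
\begin{equation}\label{eq:gap}
\beta(T)\le\LL\phi_1(p)-\LL\phi_2(p').
\end{equation}

We bound the right-hand side from above. Here $o(1)$ refers to $j\to\infty$ with $\delta$ fixed, and the constant in $O(\delta)$ is independent of $j$ and $\delta$.
\begin{itemize}
\item The time derivatives contribute at most $-K|m-m'|$. The drift of $x$ contributes at most $L\sigma(x')|m-m'|+o(1)$. By the choice of $K$, their sum is at most $o(1)$.
\item The drift of $s$ contributes $-j(s+s')(s-s')^2\le0$. The discount term is negative, and $f(x)-f(x')=o(1)$.
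\item For the second-order terms, apply the matrix inequality to $(0,\sigma(x),s,0,0,\sigma(x'),s',0)$. They contribute at most
\[
\tfrac12\big[j(\sigma(x)-\sigma(x'))^2+KT\delta^{-1}(s-s')^2+4n^2\delta\big]+o(1).
\]
This is $O(\delta)+o(1)$, because $j|x-x'|\le L$.
\item The numbers $\cZ\phi_1(p)$ and $\cZ\phi_2(p')$ are bounded uniformly in $j$ and $\delta$, and differ by $O(\delta)+o(1)$. So the quadratic terms contribute $O(\delta)+o(1)$.
\end{itemize}
Letting $j\to\infty$ and then $\delta\to0$ contradicts \eqref{eq:gap}.
\end{proof}

We turn to existence. The next result holds for either sign of $\gamma$ and every Lipschitz $\sigma$.

\begin{proposition}\label{prop:semi}
The functions $\vU$ and $\vL$ are finite. The first is a subsolution of \eqref{eq:hjb}, and the second is a supersolution.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:semi}]
\textbf{Terminal values:} Fix $y\in\sr$ and $\epsilon,n>0$. Choose $y^*$ with $\xi(y^*)+c(y^*-y)\le\hat\xi(y)+\epsilon$. From any $\pi$, move the stock to the nearest point of $[y-\epsilon,y+\epsilon]$, reflect it in this interval, and move it to $y^*$ at time $T$. Let
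\[
\phi\triangleq\hat\xi(y)+(1+L)\epsilon+\frac{L(x-y)^2}{2\epsilon}+\mu(T-t).
\]
For large $\mu$, we have $\LL\phi\le0$ wherever $|x-y|\le\epsilon$ and $s\le n$. Moreover, $\phi_x=\pm L$ at $x=y\pm\epsilon$. Hence, on the event $\{|x-y|<\epsilon,\ s<n\}$, we have $\rd\Lambda\le0$ before $T$, and the remainder at $T$ costs $\xi(y^*)+c(y^*-X_{T-})\le\phi(R_{T-})$. Lemma~\ref{lem:ito}(ii), with $\theta=T$ and $\delta=0$, gives $\vU\le\phi$ wherever $|x-y|<\epsilon$ and $s<n$. So $\vU$ is finite, as is $\vL$ by \eqref{eq:sandwich}, and $\vU(T,\cdot)\le\hat\xi$.

The function $\max\{\hat\xi(y)-c(\cdot-y),0\}$ lies below $\hat\xi$. Mollify it and subtract a small constant. This gives a smooth $\chi\le\hat\xi$ with $\chi(y)\ge\hat\xi(y)-\epsilon$, whose derivative has compact support and values in $[-\ell,u]$. For large $\mu$, the function $\phi\triangleq\chi(x)-\mu(T-t)$ satisfies $\LL\phi\ge0$ wherever $s\le n$. Under any policy, $\rd\Lambda\ge0$, and the remainder at $T$ costs $\Delta C_T+\xi(X_T)\ge\hat\xi(X_{T-})\ge\phi(R_{T-})$. Lemma~\ref{lem:ito}(i) gives $\vL\ge\phi$ wherever $s<n$. Thus $\vL(T,\cdot)\ge\hat\xi$.

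\smallskip
For the rest of the proof, fix $p_0=(t_0,x_0,m_0,s_0)$ with $t_0<T$. For $0<\epsilon<\min\{T-t_0,s_0\}$, let $N\triangleq\{p\in E:|p-p_0|_\infty<\epsilon\}$ and $F\triangleq\{p\in E:|p-p_0|_\infty=\epsilon\}$. The set $F$ is compact. By adding $\pm|p-p_0|^4$ to a test function, we may assume that its contact at $p_0$ is strict.

\smallskip
\textbf{Subsolution:} Let $\phi$ touch $\vU$ from above at $p_0$. By \eqref{eq:jump}, $-\ell\le\phi_x(p_0)\le u$. Suppose that the subsolution property fails. Then, for small $\epsilon$, we have $\LL\phi<0$ on $N$, and $\nu\phi_m<0$ at all points of $N$ with $m\in\partial I$. By strict contact and semicontinuity, $\vU<\phi-\delta$ on $F$ for some $\delta>0$.

From any $\pi$, do nothing until the first time $\theta$ at which the state is outside $N$. On $\{\pi\in N\}$ the state is then in $F$. Continue with the policy that Lemma~\ref{lem:cover}(ii) supplies for $\phi-\delta$. Before $\theta$ we have $\rd\Lambda=\phi_m\rd D\le0$. Lemma~\ref{lem:ito}(ii) yields $(\pi,A)\preceq\phi(\pi)-\delta e^{-\rho T}$ on $\{\pi\in N\}$. Hence $\vU(p_0)<\phi(p_0)$, a contradiction.

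\smallskip
\textbf{Supersolution:} Let $\phi$ touch $\vL$ from below at $p_0$, and suppose that the supersolution property fails. Then, for small $\epsilon$, we have $\LL\phi>0$ and $-\ell<\phi_x<u$ on $N\cup F$, and $\nu\phi_m>0$ at all points of $N$ with $m\in\partial I$. Also $\vL>\phi+\delta$ on $F$ for some $\delta>0$.

Take any $\pi$ and $A\in\cD(\pi)$, and let $\theta\triangleq\inf\{r\ge\tau:R_r\notin N\}$. The stock may jump across $F$, so we split its jump at $\theta$. Let $y$ be the point of $[x_0-\epsilon,x_0+\epsilon]$ nearest to $X_\theta$, and put $\pi'\triangleq(\theta,y,M_\theta,S_\theta)$. Let $A'\in\cD(\pi')$ move the stock from $y$ to $X_\theta$ and then follow $A$.

We argue on $\{\pi\in N\}$. There $\rd\Lambda\ge0$ on $[\tau,\theta)$ and $\pi'\in F$, and $y$ lies between $X_{\theta-}$ and $X_\theta$. Hence $\Delta C_\theta\ge c(y-X_{\theta-})+c(X_\theta-y)$, and for every $\Qp$,
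\[
J(R_{\theta-},A^\theta,\Qp)\ge J(\pi',A',\Qp)+c(y-X_{\theta-})\ge J(\pi',A',\Qp)+\phi(R_{\theta-})-\phi(\pi').
\]
Lemma~\ref{lem:cover}(i) gives $(\pi',A')\succeq\phi(\pi')+\delta$, and so $(R_{\theta-},A^\theta)\succeq\phi(R_{\theta-})+\delta$. Lemma~\ref{lem:ito}(i) yields $(\pi,A)\succeq\phi(\pi)+\delta e^{-\rho T}$. Hence $\vL(p_0)>\phi(p_0)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:comp} and~\ref{prop:semi} give $\vU\le\vL$. By \eqref{eq:sandwich}, the function $v\triangleq\vU=\vL$ is a continuous, non-negative viscosity solution. Apply Lemma~\ref{lem:cover} to $v\pm\epsilon$, with $F$ containing the range of $\pi$. This gives $V(\pi)=v(\pi)$. If $w$ is another viscosity solution that is bounded below, Proposition~\ref{prop:comp} gives both $w\le v$ and $v\le w$.
\end{proof}

\begin{remark}\label{rem:class}
Under the assumptions of Theorem~\ref{thm:main}, the value does not depend on the precise meaning of feasibility. The proof for $\vL$ uses the bound on $X$ only to make $\phi(R)$ and $\cZ\phi(R)$ bounded before $\theta$ on the event considered. For the test functions chosen there, this holds under any policy. The proof for $\vU$ uses only reflecting policies, and closure under waiting, bounded initial jumps and finite pasting. These operations preserve \eqref{eq:moments}. Reflecting policies satisfy it, because It\^o's formula for $(X-y)^2$ bounds $C_T-C_{\theta-}$ by a constant plus a stochastic integral over $[\theta,T]$ with bounded integrand. Hence $v$ is also the value over all policies, and over the feasible policies satisfying \eqref{eq:moments}. In the latter case it is the infimum of the BSDE costs in Theorem~\ref{thm:bsde}.
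\end{remark}

\section{Role of the assumptions}\label{sec:examples}

We now show that none of the three corrections can be omitted.

\subsection{The terminal value}
An immediate adjustment gives $V(t,x,m,s)\le V(t,y,m,s)+c(y-x)$ for $t<T$. If $V$ is continuous with terminal value $\xi$, then $\xi$ inherits this inequality, so $\hat\xi=\xi$. Thus \eqref{eq:hjb} is the original equation whenever the original statement can hold. That statement fails for every other $\xi$.

\subsection{The lower bound}
Let $\alpha=\sigma=f=\xi=0$, so that $0$ is a solution. Define
\[
w\triangleq\min\Big\{0,\ -\ell\Big(x-\frac1{T-t}\Big)\Big\}\quad\text{for }t<T,\qquad w(T,\cdot)\triangleq0 .
\]
This function is continuous on $E$. It is non-positive, non-decreasing in $t$ and independent of $(m,s)$, with slopes in $x$ between $-\ell$ and $0$. So it is a subsolution. Both branches of the minimum are smooth, independent of $m$, and satisfy $\mathcal H\le0$, so it is also a supersolution. Uniqueness therefore fails among all continuous functions.

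\subsection{Unbounded volatility}
Let $\gamma>0$, $\alpha=f=\xi=0$ and $\sigma(x)=1+|x|$. Again $0$ is a solution, and we show that it is not the value function. Fix $s_0>0$, and let $\phi\triangleq u\big(x-n/(T-t)\big)$. Wherever $x>n/(T-t)$ and $s\ge s_0/(1+s_0T)$, we have
\[
\LL\phi\ge\frac{\gamma s}{2}u^2(1+x)^2-\frac{ux^2}{n}-u|m|(1+x)-\rho ux\ge0,
\]
provided that $n$ is large, since $x>n/T$ there.

Take $p=(0,x_0,m_0,s_0)$ with $x_0>n/T$, and any $A\in\cD(p)$. Because $X$ is bounded, $\theta\triangleq\inf\{r:X_r\le n/(T-r)\}$ is bounded away from $T$. So $\phi$ agrees with a test function up to time $\theta$. As $\phi_x=u$ and $\phi_m=0$, we have $\rd\Lambda\ge0$. Moreover,
\[
(R_{\theta-},A^\theta)\succeq\Delta C_\theta\ge u(X_{\theta-}-X_\theta)\ge\phi(R_{\theta-}).
\]
Lemma~\ref{lem:ito}(i) gives $V(p)\ge\phi(p)>0$. Hence, when feasible policies keep the stock bounded, as in the definition of \citet{AT25}, the theorem is false for $\gamma>0$ and general Lipschitz $\sigma$.

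\section{Conclusion}\label{sec:conclusion}

We have shown that the value function of the smooth ambiguity inventory problem is the unique viscosity solution of \eqref{eq:hjb} that is bounded below, provided that $\gamma<0$ or that the volatility is bounded. The argument works directly with the penalised cost. Continuity of the value function is a consequence of it, and the BSDE representation is a separate fact.

For $\gamma>0$ and unbounded volatility, Proposition~\ref{prop:semi} still places the value between a supersolution and a subsolution, but the characterisation can fail when the volatility grows linearly. We have not determined which slower rates of growth preserve it.

\end{document}
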